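# Identifying Graphs via Random Walks of Asymptotically Optimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk models such as NeuralWalker represent a graph by the distribution of its walk feature vectors. Chen, Schulz and Borgwardt proved that this distribution determines a connected graph with at most $n$ nodes when the walks have length $\ell\ge 4n^3$. A depth-first traversal reduces this length to $2n-2$, and no argument that covers the whole graph can go below $2n-4$. We show that covering is unnecessary: for large $n$, length $2n-n^{1/16}$ suffices. We also construct non-isomorphic graphs whose distributions agree up to length $2n-O(n/\log n)$, so the optimal length is $(2-o(1))n$. Finally, we determine how well longer walks separate graphs. Among graphs with at most $n$ nodes and $\eta$ edges, the smallest total variation distance is $(1+\eta/\ell)^{-\Theta(n)}$, up to constant factors. Consequently, the optimal length for $m$ sampled walks is $\Theta(n\eta/\log m)$ for $2\le m\le 2^n$.

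## 1 Introduction

Several graph learning architectures sample random walks and pass them to a sequence model [1, 2, 3]. In CRaWl [2] and NeuralWalker [1], the model sees the attributes along a walk, together with the positions that coincide or are adjacent. Its cost grows with the length and the number of the walks, so it matters how large these must be for the model to identify a graph.

The main theoretical result of Chen, Schulz and Borgwardt [1, Theorems 4.2 and 4.3] is that walks of length $\ell\ge4n^3$ separate all graphs with at most $n$ nodes, and hence define a metric on them. Their proof finds one walk that visits every node. Their result on subgraphs [1, Theorem C.8] uses a depth-first traversal and already implies that $\ell\ge 2n-2$ is enough for connected graphs. We know of no earlier bound that improves on this by more than an additive constant.

Covering arguments leave two questions open. First, a distribution contains more information than any single walk, so much shorter walks might suffice. Second, two distributions can differ by too little to be detected from a sample. We answer both questions.

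Our contributions are the following. i) We prove injectivity for $\ell\ge 2n-n^{1/16}$, a length at which some graphs have no covering walk. ii) We prove that injectivity fails at length $2n-O(n/\log n)$, which determines the optimal length asymptotically. iii) We determine the smallest distance between two distributions up to constant factors in the exponent, for every $\ell\ge2n$. iv) We deduce the optimal trade-off between the number and the length of sampled walks.

## 2 Related Work

**Random walks for graph learning.** The identity and adjacency encodings are due to Tönshoff et al. [2], who observed that they determine the subgraph induced by a walk. Kim et al. [3] prove universality in probability through cover times, with length $O(n^3)$ for the uniform walk and $O(n^2)$ for a degree-biased walk. AgentNet [4] and random search networks [5] replace the uniform walk by a learned or depth-first traversal. Micali and Zhu [6] reconstruct balls from anonymous walks whose length is linear in the number of edges of the ball. Nguyen [7] reconstructs a randomly colored graph from the colors seen along an infinite walk.

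**Graph reconstruction.** Nýdl [8] constructed non-isomorphic graphs with the same induced subgraphs on any fixed fraction of their nodes. The closest construction to ours is Ivanov's [9], for the problem of common cards. He attaches objects of consecutive sizes to a gadget that allows only even permutations, so that a second, invisible transposition can cancel an odd one. We use this mechanism with long pendant paths and a smaller gadget. Graphs of comparable size with alternating automorphism group were given by Liebeck [10]. Our second construction uses the parity gadget of Cai, Fürer and Immerman [11]. In the injectivity proof, the halving argument is in the spirit of Müller's edge reconstruction theorem [12]. Shortening a tour by back edges is familiar from the graphic traveling salesman problem [13].

**Cover times.** Aleliunas et al. [14] bounded the expected cover time by $O(|V||E|)$. Dubroff and Kahn [15] showed that covering in linear time is exponentially unlikely. We need a lower bound on the probability of covering early. Its proof uses Jaeger's observation [16] that one spanning tree can correct the degree parities of another.

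## 3 Walk Feature Distributions

### 3.1 Notation and Walk Features

Graphs are finite, simple, undirected and connected, have at least two nodes, and may carry node attributes. We write $|G|$ for the number of nodes and $d(v)$ for the degree of $v$. Let $\mathcal G_n$ be the set of isomorphism classes of graphs with at most $n$ nodes, and let $\mathcal G_{n,\eta}$ consist of those with at most $\eta$ edges.

A random walk $W=(w_0,\dots,w_\ell)$ starts at a uniform node and moves to a uniform neighbor at each step. Its *feature vector* $X_W$ is that of [1, Definition 4.1]. It lists the attributes of the $w_i$ and records, for all $i,j$, whether $w_i=w_j$ and whether $w_iw_j$ is an edge. We denote its distribution by $P_\ell(G)$.

Connectedness is necessary, because two disjoint copies of a graph have the same distribution as one copy. Edge attributes, if present, are ignored. A walk sees only those of the edges it traverses, so the node-covering argument of [1] also recovers only the node-attributed graph.

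### 3.2 Readouts and Distances

For a class $\mathcal F$ of functions of feature vectors, the readout and the distance studied in [1] are
$$g_{f,\ell}(G)=\mathbb E_{X\sim P_\ell(G)}f(X),\qquad d_{\mathcal F,\ell}(G,G')=\sup_{f\in\mathcal F}|g_{f,\ell}(G)-g_{f,\ell}(G')|\in[0,\infty].$$
The class is *universal* if it uniformly approximates every bounded continuous function. Since the distributions have finite support, a universal class satisfies $d_{\mathcal F,\ell}(G,G')>0$ exactly when $P_\ell(G)\ne P_\ell(G')$.

Let $\ell^*(n)$ be the least $\ell$ for which $P_\ell$ is injective on $\mathcal G_n$. Injectivity persists at greater lengths, because $P_\ell$ determines the distribution of each prefix. To measure separation, we use the total variation distance:
$$\delta(n,\eta,\ell)=\inf\{\mathrm{TV}(P_\ell(G),P_\ell(G')):G,G'\in\mathcal G_{n,\eta},\ G\not\cong G'\}.$$
The letters $c$ and $C$ denote positive absolute constants.

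## 4 Theoretical Results

We state the results here and prove them in the Appendix. The first replaces the hypothesis $\ell\ge4n^3$ of [1].

**Theorem 4.1 (Injectivity).** *Let $n$ be sufficiently large and $\ell\ge2n-n^{1/16}$. Then $P_\ell$ is injective on $\mathcal G_n$. Hence, for every universal $\mathcal F$, the distance $d_{\mathcal F,\ell}$ is a metric on $\mathcal G_n$, and any two non-isomorphic graphs in $\mathcal G_n$ are separated by some $g_{f,\ell}$ with $f\in\mathcal F$.*

A walk needs $2n-4$ steps to cover a star with $n$ nodes, so the proof must combine information from different walks. We show that a graph with no short covering walk consists of a small core with trees attached. Inserting closed walks into a tour of the core then gives access to polynomials in the multiplicities of these trees.

The leading constant cannot be improved.

**Theorem 4.2 (Optimality).** *For every sufficiently large $n$, there are non-isomorphic unattributed graphs $G,G'\in\mathcal G_n$ with $|G|=|G'|$ such that $P_\ell(G)=P_\ell(G')$ for all $\ell\le 2n-(4+o(1))n/\log_2n$.*

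Together, the two theorems give
$$2n-(4+o(1))\frac{n}{\log_2n}\ \le\ \ell^*(n)\ \le\ 2n-n^{1/16}.$$
Theorem 4.2 also shows that the subgraph size $\lfloor\ell/2\rfloor+1$ in [1, Theorem C.8] cannot be raised to $(1/2+\varepsilon)\ell$.

We next quantify the separation above the threshold.

**Theorem 4.3 (Separation).** *For $n\ge3$, $2n\le\eta\le n^2$ and $\ell\ge2n$,*
$$c\,(1+\eta/\ell)^{-Cn}\ \le\ \delta(n,\eta,\ell)\ \le\ C\,(1+\eta/\ell)^{-cn}.$$

This determines how much length can be saved by sampling more walks.

**Theorem 4.4 (Sampling complexity).** *Let $n$ be sufficiently large, $2n\le\eta\le n^2$ and $2\le m\le2^n$. The least $\ell$ for which some rule identifies every $G\in\mathcal G_{n,\eta}$ with probability at least $2/3$ from $m$ independent samples of $P_\ell(G)$ is $\Theta(n\eta/\log m)$.*

Thus the cubic length in [1] has the right order for a bounded number of walks. Polynomially many walks save only a logarithmic factor.

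## 5 Conclusion

The walk feature distribution becomes a complete invariant at length $(2-o(1))n$, strictly before every graph can be covered. With $m$ samples, where $2\le m\le 2^n$, the required length has order $n\eta/\log m$.

**Limitations.** The order of $2n-\ell^*(n)$ remains open between $n^{1/16}$ and $n/\log n$, and we have not optimized the exponent. Like the theory in [1], our results concern walks that may backtrack. The lower bounds apply to functions of walk feature vectors. They do not apply to the full architecture, which also passes messages on the graph.

# Appendix

Section A collects standard facts. Section B proves Theorem 4.1, Section C proves Theorem 4.2, and Section D proves Theorems 4.3 and 4.4.

## A Background

An *embedding* is an attribute-preserving isomorphism onto an induced subgraph. A depth-first tour of a connected graph $U$ is a closed covering walk of length $2(|U|-1)$. Every edge of $U$ joins a node to one of its ancestors in a depth-first search tree. The *2-core* is the largest subgraph of minimum degree at least two.

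We use two probabilistic results.

**Commute identity** [17, Chapters 2 and 3]. Consider the random walk on a finite connected network with edge conductances. During a round trip from $u$ to $v$ and back, the expected number of departures from a node $z$ is the total conductance at $z$ times the effective resistance between $u$ and $v$. For adjacent $u,v$, this resistance is at most the inverse conductance of the edge $uv$. In particular, the expected cover time of a graph is at most $2|V||E|$ [14].

**Harris's inequality** [18]. Increasing events of a countable family of independent random variables are positively correlated.

## B Expressivity Results

Let $n$ be large, $t=\lfloor n^{1/16}\rfloor$ and $\ell=2(n-t)\le2n-n^{1/16}$. Throughout this section, suppose for contradiction that
$$G\not\cong G',\qquad |G'|\le|G|\le n,\qquad P_\ell(G)=P_\ell(G').$$
This has three consequences.

**(E)** *Every connected induced subgraph $U$ of $G$ or $G'$ with $|U|\le n-t$ embeds in both graphs.* Indeed, the feature vector of its depth-first tour occurs in both.

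**(T)** *No such $U$ has a covering walk of length at most $2|U|-2t$.* Otherwise, embed $U$ in $G$ and reach each further node by a detour of two steps. This covers $G$ in at most $\ell$ steps. Then $G$ embeds in $G'$, which forces $G\cong G'$.

**(P)** *In both graphs, paths have fewer than $2t$ nodes, and there are at most $2tn$ edges.* The first claim follows from (T). The second follows by considering a depth-first search tree.

### B.1 Cores and Pieces

A *decomposition* is a pair of nonempty sets $S\subseteq V(G)$ and $S'\subseteq V(G')$, called *cores*, such that each component of $G-S$ and of $G'-S'$ is a tree with exactly one node adjacent to the core. We call these components *pieces* and these nodes their *roots*.

An *anchor* is a connected induced subgraph of $G$ that contains $S$ and whose embeddings in $G$ and $G'$ all map $S$ onto the core. The definitions give the following property.

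**(R)** *Let $U$ be a connected induced subgraph of $G$ or $G'$ that contains an embedded anchor. Then $U$ meets each piece either in a subtree containing the root or not at all. Every embedding of $U$ in $G$ or $G'$ maps core onto core, roots to roots, and parts of distinct pieces into distinct pieces.*

**Lemma B.1.** *There is a decomposition with an anchor $H_0$ such that $2\le|H_0|\le12t^3$.*

*Proof.* By (E) and (P), either both graphs are trees or both have cycles. If they are trees, their longest paths have the same length. Take the centers of the trees as cores, and a longest path of $G$ as $H_0$.

Otherwise, let $X\in\{G,G'\}$, let $K$ be its 2-core, and fix a depth-first search tree of $K$. Let $Z$ be the set of nodes that have children. Call $p\in Z$ *lowest* if all its children are leaves.

We claim that there are fewer than $2t$ lowest nodes. Otherwise choose $2t$ of them, and a child $y_p$ of each chosen $p$. Since $d_K(y_p)\ge2$, a back edge joins $y_p$ to a proper ancestor of $p$. Let $U$ be induced by the tree paths from the top of the search tree to the $y_p$, so that $|U|\le4t^2$.

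Let $F$ be the sum modulo two of the fundamental cycles of the chosen back edges. It contains $2t$ back edges. It also contains at least $4t$ tree edges, because the edge $y_pp$ and the edge from $p$ to its parent each lie on exactly one of these cycles. Take the edges of $F$ once and the other tree edges of $U$ twice. This connected Eulerian multigraph has at most $2(|U|-1)-4t+2t$ edges, contradicting (T). The claim follows, and (P) gives $|Z|\le4t^2$.

Define
$$R(X)=\{v\in V(K):d_K(v)\ge2t\},\qquad S(X)=R(X)\cup\{\text{non-isolated nodes of }K-R(X)\}.$$
The set $S(X)$ is nonempty, and $K-S(X)$ has no edges. Each component of $X-S(X)$ is therefore a pendant tree, or a single node of $K$ together with its pendant trees. So the sets $S(G)$ and $S(G')$ form a decomposition.

Let $H_0(X)$ be induced by $Z$ and by $\min\{2t,d_K(z)\}$ neighbors in $K$ of each $z\in Z$. It is connected and has at most $12t^3$ nodes. The $K$-neighbors of a leaf of the search tree are ancestors of that leaf. Hence $R(X)\subseteq Z$, and $H_0(X)$ has minimum degree at least two. Also, every edge of $K-R(X)$ has an end in $Z\setminus R(X)$, and so belongs to $H_0(X)$.

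Any embedding of $H_0(X)$ in $Y\in\{G,G'\}$ lands in the 2-core of $Y$ and maps $R(X)$ into $R(Y)$. By (E), such embeddings exist for all $X$ and $Y$. Thus $|R(G)|=|R(G')|$, and $R(X)$ is always mapped onto $R(Y)$. It follows that $S(X)$ is mapped into $S(Y)$, and the same count shows that it is mapped onto $S(Y)$. Take $H_0=H_0(G)$. ∎

A piece may still contain almost the whole graph. The next lemma removes this possibility. Put $\lambda=\lfloor n/(8t)\rfloor$.

**Lemma B.2.** *There are a decomposition with $|S|\le14t^3$, an anchor $H\supseteq H_0$ and an integer $s$ such that:*

*(a) every piece of either graph has at most $s$ nodes, $|H|\le n/3$, and $|H|+s\le n-\lambda/2$;*

*(b) every connected induced subgraph of $G$ that contains $H_0$ and has at least $|G|-t$ nodes is an anchor.*

*Proof.* Start from Lemma B.1 and proceed in rounds $i=1,2,\dots,2t$. Stop if no piece of $G$ has more than $n-i\lambda$ nodes. Otherwise let $B_i$ be such a piece. Since $i\lambda\le n/4$, we have $|B_i|>3n/4$. For $i\ge2$, it follows that $B_i$ is a component of $B_{i-1}$ minus its root.

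We will move the root of $B_i$ into $S$, and one root into $S'$, while maintaining this invariant:

> Every connected induced subgraph of $G$ containing $H_0$ and at least $i\lambda$ nodes of $B_i$ is an anchor.

Such subgraphs are anchors for the decomposition before round $i$, and one of them has at most $12t^3+i+i\lambda$ nodes. Embed it in $G'$. By (R), some piece of $G'$ has at least $i\lambda$ nodes.

Suppose $G'$ had a second such piece. Add to the embedded subgraph a subtree of that piece with $i\lambda$ nodes, including the root. The result has at most $n-t$ nodes, so (E) and (R) give two such pieces in $G$. This is impossible, since $|B_i|>n-i\lambda$.

Each graph therefore has exactly one piece with at least $i\lambda$ nodes. Move the roots of these two pieces into the cores. This gives a decomposition, and (R) proves the invariant.

The moved roots of $G$ form a path, so by (P) the number $j$ of completed rounds is less than $2t$. Let $H\supseteq H_0$ be an anchor with $|H|\le12t^3+j+j\lambda$, and put $s=n-(j+1)\lambda$. The inequalities in (a) hold for large $n$, and the pieces of $G$ have at most $s$ nodes. If a piece of $G'$ were larger, we could apply (E) and (R) to a copy of $H$ together with $s+1$ nodes of that piece, a contradiction.

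Part (b) is immediate if $j=0$. Otherwise it follows from the invariant and $|B_j|-t\ge j\lambda$. ∎

We fix this decomposition and this anchor $H$.

### B.2 Polynomial Tests

A *placement* is a pair $(X,\psi)$, where $X\in\{G,G'\}$ and $\psi$ embeds $H$ in $X$.

A *test of cost $h$ at $u\in S$* is a function of placements of the following form. Its value is the probability that a walk of length $2h$ from $\psi(u)$ ends at $\psi(u)$ and satisfies a prescribed condition. The condition may involve attributes, equalities and adjacencies among the nodes of the walk and the nodes $\psi(v)$, $v\in S$.

The cost of a product of tests is the sum of their costs. The cost of a polynomial in tests is the largest cost of its monomials.

**Lemma B.3.** *There is a positive function $\omega$ on placements such that every polynomial $Q$ of cost at most $n-t-|H|$ satisfies*
$$\sum_{\psi:H\to G}\omega(G,\psi)\,Q(G,\psi)=\sum_{\psi:H\to G'}\omega(G',\psi)\,Q(G',\psi).$$

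*Proof.* Fix a depth-first tour of $H$. Let $\omega(X,\psi)$ be the probability that the random walk on $X$ begins with the image of this tour under $\psi$.

By linearity, assume that $Q$ is a product of tests. For each factor, insert a stretch of the corresponding length at a visit of the tour to the node of that test. The total length is at most $\ell$. Consider the event that the original positions trace an embedded copy of $H$, and that every inserted stretch is closed and satisfies its condition. This event is determined by the feature vector. By the Markov property, its probability in $X$ is $\sum_\psi\omega(X,\psi)Q(X,\psi)$. ∎

Tests depend on degrees, which a walk does not record. We first fix the degrees on the core.

**Lemma B.4.** *There is a polynomial $Q_0\ge0$ of cost $o(\lambda)$ that is positive at $(G,\mathrm{id})$ and vanishes unless $d_X(\psi(u))=d_G(u)$ for all $u\in S$.*

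*Proof.* For a node $v$ of either graph and $h\ge1$, put
$$p_h(v)=\sum_{y\sim v}\big(d(v)d(y)\big)^{-h}.$$
This is the probability of making $h$ round trips from $v$ along one edge. Hence $p_h(\psi(u))$ is a test of cost $h$.

By (P), each graph has at most $r=\lceil\sqrt{8tn}\,\rceil$ distinct degrees. Suppose that $p_h(u)=p_h(v)$ for $1\le h\le2r$. The multisets $\{1/(d(u)d(y)):y\sim u\}$ and $\{1/(d(v)d(y)):y\sim v\}$ together contain at most $2r$ distinct values, all nonzero. By invertibility of the Vandermonde matrix they are equal, and so $d(u)=d(v)$.

For each $u\in S$ and each $v$ in either core with $d(v)\ne d(u)$, we can therefore choose $h=h(u,v)\le2r$ with $p_h(u)\ne p_h(v)$. Set
$$Q_0(X,\psi)=\prod_{(u,v)}\big(p_h(\psi(u))-p_h(v)\big)^2.$$
This polynomial has the stated values. Its cost is $O(|S|^2r)=O(t^{13/2}\sqrt n)=o(n/t)$. ∎

Call a placement *live* if $Q_0$ is positive on it. The *shape* of a piece is its isomorphism class as a rooted attributed tree. Its *type* under a placement consists of its shape and the set of $u\in S$ such that $\psi(u)$ is adjacent to its root.

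We consider only the finitely many types that occur in some placement. Let $|\beta|$ be the number of nodes of the type $\beta$, and let $\nu_\beta(X,\psi)$ count the pieces of that type. We call $(\nu_\beta)_\beta$ the *profile* of the placement. Since $X$ is obtained from $G[S]$ by attaching the pieces, the profile determines $X$ up to isomorphism.

**Lemma B.5.** *For every type $\beta$ there is a test $F_\beta$ of cost $|\beta|$ such that, on live placements,*
$$F_\beta=c_{\beta\beta}\,\nu_\beta+\sum_{|\gamma|>|\beta|}c_{\beta\gamma}\,\nu_\gamma,\tag{1}$$
*with constant coefficients and $c_{\beta\beta}>0$. Moreover, $G$ and $G'$ have the same multiset of shapes.*

*Proof.* Choose $u$ in the attachment set of $\beta$. Require the walk to step from $\psi(u)$ to a node outside the core whose core neighbors are as prescribed by $\beta$. It must then trace, outside the core, a copy of the shape of $\beta$ along a fixed depth-first tour, and step back to $\psi(u)$.

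Apart from its ends, such a walk lies in one piece. That piece has type $\beta$ or more than $|\beta|$ nodes. Its contribution depends only on its type and on $d_X(\psi(u))=d_G(u)$. This proves (1).

The system (1) is triangular. So, on live placements, each $\nu_\beta$ equals a linear combination of tests of cost at most $s$. The same then holds for the number $N_\alpha$ of pieces of any given shape $\alpha$, which depends only on $X$.

By Lemma B.2(a), we may apply Lemma B.3 to $Q_0$ and to $Q_0N_\alpha$. The first application shows that $\sum_\psi\omega Q_0$ has the same positive value in both graphs. The second then gives $N_\alpha(G)=N_\alpha(G')$. ∎

### B.3 Proof of Theorem 4.1

Put $b=\sqrt{nt}$.

**Case 1: some piece has more than $2b$ nodes.** There is a piece $B$ of $G$ with $|B|>b$ such that no piece has size in $[|B|-t,|B|)$. Otherwise we could descend from the largest size in steps of at most $t$ and find more than $b/t$ pieces with more than $b$ nodes each. They would have more than $n$ nodes in total.

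Delete $t$ nodes from $B$ by repeatedly removing leaves, keeping the root and the subtree $B\cap H_0$. This is possible because $b-t>12t^3$. The remaining subgraph of $G$ has at most $n-t$ nodes and is an anchor by Lemma B.2(b). Embed it in $G'$.

By (R) and Lemma B.5, this embedding induces a bijection between the pieces of $G$ and those of $G'$. Each piece is assigned to one of at least its original size. For $B$, this follows from the gap below $|B|$. The total sizes are equal, so the assignment preserves sizes, and every piece other than $B$ is mapped isomorphically.

By Lemma B.5, the piece assigned to $B$ must then have the shape of $B$. It also has the correct attachments, because the root of $B$ was kept. Hence $G\cong G'$, a contradiction.

**Case 2: all pieces have at most $2b$ nodes.** We first bound the number of values of $\nu_\beta$. In a fixed graph $X$, group the pieces by shape and by the core neighbors of their roots. Each positive value of $\nu_\beta$ is the size of a group of pieces with $|\beta|$ nodes each. If there are $j$ distinct positive values, then $|\beta|\,j(j+1)/2\le n$. Over both graphs, $\nu_\beta$ therefore takes at most $1+2\sqrt{2n/|\beta|}$ values.

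Start with $Q=Q_0$, and call a placement *surviving* if $Q$ is positive on it. Suppose the surviving placements have more than one profile. Choose a type $\beta$ of largest size for which $\nu_\beta$ is not constant on them. By (1), on these placements $F_\beta$ is an affine function of $\nu_\beta$ with positive slope.

Among the values that $F_\beta$ takes there, select one attained by the fewest profiles. Multiply $Q$ by $(F_\beta-z)^2$ for each of the other values $z$. At least one profile survives, and the number of surviving profiles is at least halved. The cost grows by at most
$$2|\beta|\cdot2\sqrt{2n/|\beta|}\le8\sqrt{nb}.$$

A profile depends only on $X$ and $\psi|_S$, so initially there are at most $2\cdot|S|!$ profiles. After $O(t^3\log n)$ steps, exactly one survives. The final cost is
$$o(\lambda)+O\big(t^{13/4}n^{3/4}\log n\big)=o(n),$$
because $13/64+3/4<1$. Lemma B.3 therefore applies to $Q$. Since $Q$ is nonnegative and not identically zero, both graphs have a surviving placement. These placements have the same profile, so $G\cong G'$, again a contradiction. ∎

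## C Optimality Results

Both of our constructions use the following observation.

**Lemma C.1.** *Let $|G|=|G'|$. Let $D_1,\dots,D_k$ be disjoint node sets in $G$, and let $D'_1,\dots,D'_k$ be disjoint node sets in $G'$. Call $J\subseteq[k]$ blind if there is an isomorphism*
$$G-\bigcup_{i\notin J}D_i\ \longrightarrow\ G'-\bigcup_{i\notin J}D'_i$$
*that maps $D_i$ onto $D'_i$ for $i\in J$ and preserves degrees as measured in $G$ and $G'$. Then $\mathrm{TV}(P_\ell(G),P_\ell(G'))$ is at most the probability, for the walk $W$ on $G$, that $\{i:W\text{ meets }D_i\}$ is not blind.*

*Proof.* For each blind $J$, the isomorphism gives a bijection between the walks in the two graphs that meet exactly the sets indexed by $J$. It preserves probabilities and feature vectors. Couple the walks by these bijections. ∎

**Lemma C.2.** *For $a\ge4$, there is a connected graph of minimum degree at least two with at most $2^{a+1}$ nodes, among them $a$ ports, such that the automorphisms preserving the set of ports induce exactly the even permutations of the ports.*

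*Proof.* The nodes are the classes $[i_1,\dots,i_h]$ of nonempty sequences of distinct elements of $\{1,\dots,a\}$, taken up to even reorderings. Of the two classes of length $a$, keep only $[1,\dots,a]$. The ports are the classes of length one.

Join $[i_1,\dots,i_h]$ to $[i_1,\dots,i_h,i_{h+1}]$ whenever the latter is a node. Also join each class of length at least three to the ports of all its entries. The claims about size, connectedness and degrees are immediate. Relabeling the entries by an even permutation is an automorphism.

Conversely, let an automorphism induce the permutation $\sigma$ of the ports. A class of length two has one neighboring port, and a class of length $h\ge3$ has $h$. So lengths are preserved.

The node $[i,j]$ is the only neighbor of $[i]$ of length two all of whose neighbors of length three are adjacent to $[j]$. Hence $[1,2]$ maps to $[\sigma(1),\sigma(2)]$. For $h\ge2$, a class of length $h$ has at most one neighbor of length $h+1$ with a given new entry. By induction, $[1,\dots,h]$ maps to $[\sigma(1),\dots,\sigma(h)]$ for every $h$. Taking $h=a$ shows that $\sigma$ is even. ∎

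**Proof of Theorem 4.2.** Put
$$a=\lfloor\log_2n-2\log_2\log_2n\rfloor,\qquad L=\lfloor(n-2^{a+1}-a^2)/a\rfloor.$$
For a permutation $\pi$ of $\{1,\dots,a\}$, form $G_\pi$ from the graph of Lemma C.2 by attaching a path with $L+\pi(i)$ new nodes at port $i$. Then $|G_\pi|\le n$.

An isomorphism between two such graphs preserves the 2-core, the set of ports and the lengths of the paths. Hence $G_\pi\cong G_{\pi'}$ exactly when $\pi$ and $\pi'$ have the same sign. Let $G=G_\pi$ and $G'=G_{\pi'}$ with opposite signs.

In each graph, let $D_j$ consist of the nodes at depth at least $L$ on the path with $L+j$ nodes. For $j\ne j'$, exchanging the two corresponding paths changes the sign. The exchange leaves the graph outside $D_j\cup D_{j'}$ unchanged, including its degrees. So every $J$ with $|J|\le a-2$ is blind.

Distinct sets $D_j$ are at distance greater than $2L$. A walk of length at most $2L(a-2)$ therefore meets at most $a-2$ of them. By Lemma C.1, the two distributions agree up to length
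$$2L(a-2)=2n-(4+o(1))\,n/\log_2n.\qquad∎$$

## D Complexity Results

### D.1 Graphs That Are Hard to Separate

We prove the upper bound of Theorem 4.3. Put
$$y=\eta/\ell,\qquad A=4e^{96},\qquad L=\lceil2A/y\rceil,\qquad k=\lfloor n/(32L)\rfloor,\qquad q=\lceil\eta/(4n)\rceil.$$
If $k<3$, then $ny=O(1)$, using $y\le n/2$, and the bound is trivial. So assume $k\ge3$, which implies $n\ge96$.

**Construction.** For $i\in\mathbb Z_k$ and $u,v\in\mathbb F_2$, take links $l_{i,u}$, ports $p_{i,u}$ and middle nodes $m_{i,u,v}$. Join $m_{i,u,v}$ to $l_{i-1,u}$, $l_{i,v}$ and $p_{i,u+v}$. Add isolated nodes to this gadget to obtain a set $Y$ of $\lfloor n/2\rfloor$ nodes. Add $q$ *hubs*, each adjacent to all of $Y$.

For $b\in\mathbb F_2^k$, form $G_b$ by attaching a path with $L+1$ nodes at each $p_{i,b_i}$ and a path with $L$ nodes at every other port. This graph has at most $n$ nodes and at most $\eta/8+n\le\eta$ edges.

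Exchanging the two links with index $i$ extends to an automorphism of the gadget that exchanges the ports in pairs $i$ and $i+1$. Hence $G_b\cong G_{b'}$ whenever $\sum b_i=\sum b'_i$.

Conversely, $\sum b_i$ is an isomorphism invariant. The hubs are the nodes of maximum degree. After they are deleted, the gadget is the 2-core, and the ports are its nodes with pendant paths. Now keep only the links and the middle nodes adjacent to ports with a long path. They induce two cycles if $\sum b_i=0$, and one cycle otherwise.

Take one graph of each parity. Let $D_i$ consist of the nodes at depth at least $L$ on the two paths of pair $i$. Changing $b_i$ affects neither the graph nor the degrees outside $D_i$. So every proper subset of the $k$ indices is blind, and it suffices to bound the probability of meeting all the $D_i$.

**Probability estimate.** A *descent* is an excursion from a port into its path that reaches depth $L$. A walk meeting all the $D_i$ begins at least $k-1$ descents.

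At a port of degree $d$, the next step begins a descent with probability $1/(dL)$, by gambler's ruin, and goes to a hub with probability $q/d$. Thus the probability of $j$ descents before the next visit to a hub is at most $\alpha^j$, where $\alpha=1/(qL)$.

Continue the walk indefinitely and cut it at its visits to hubs. Let $\xi_0,\xi_1,\dots$ count the descents in the successive stretches. The first $\ell$ steps lie in stretches $0,\dots,\ell$. We have $\mathbb P(\xi_0\ge j)\le\alpha^j$. A step from a hub enters the gadget with probability $8k/|Y|\le24k/n$. So, for $i,j\ge1$,
$$\mathbb P(\xi_i\ge j\mid\text{past})\le(24k/n)\,\alpha^j.$$

Put $z=n/(\alpha\ell)\ge yL/4\ge1$. Since $z\alpha=n/\ell\le1/2$, we get $\mathbb Ez^{\xi_0}\le2$ and $\mathbb E[z^{\xi_i}\mid\text{past}]\le1+48k/\ell$. Markov's inequality and Lemma C.1 give
$$\delta(n,\eta,\ell)\le2e^{48k}z^{-(k-1)}\le2\Big(\frac A{yL}\Big)^{k-1}.$$

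Here $k-1\ge n/(64L)$. If $y\le2A$, the base is at most $1/2$ and $L\le4A/y$, so the bound is at most $2e^{-cny}\le2(1+y)^{-cn}$. If $y>2A$, then $L=1$ and $A/y\le(1+y)^{-c}$, which gives a bound of the same form. ∎

### D.2 Covering with Small Probability

In this subsection, $G$ has exactly $n$ nodes and $\eta$ edges, and the walk starts at an arbitrary fixed node.

List the nodes along a depth-first tour from that node, omitting the final return. Repeat entries in place until each $v$ occurs $d(v)$ times. The list has $2\eta$ entries. Call a pair of consecutive unequal entries a *move*. There are fewer than $2n$ moves, and each edge is used by at most two.

**Lemma D.1.** *There is an absolute constant $C_1$ with the following property. Cut the list into $k$ blocks, each with at most $\mu$ entries and at most $r$ internal moves. Let $\kappa>0$ satisfy $\kappa r\le1$, and put $\rho=3+\kappa$ and $\theta=\kappa/(8\mu)$. If*
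$$\ell\ln(1+\theta)\ge C_1k\ln\rho,$$
*then the walk covers $G$ within $\ell$ steps with probability at least $\rho^{-C_1k}$.*

*Proof.* Place mark $i$ at the first entry $a_i$ of block $i$. Let $N$ be the incidence matrix between nodes and marks. Let $A$ and $D$ be the adjacency and degree matrices of $G$, and let $\mathcal L=D-A$. The matrix $\hat D=D+\kappa NN^\top$ is diagonal, with entries $\hat d(v)$.

Consider the following process. At $v$, it moves to each neighbor with probability $1/\hat d(v)$, and it *rings* each mark at $v$, without moving, with probability $\kappa/\hat d(v)$. Its moves form the random walk on $G$.

A *segment* $\gamma$ from mark $i$ to mark $j$ is a walk $(v_0,\dots,v_h)$ from $a_i$ to $a_j$, with $h\ge0$ and with its ends labeled $i$ and $j$. Its weight is
$$\mathrm{wt}(\gamma)=\kappa\prod_{u=0}^h\hat d(v_u)^{-1}.$$
This is the probability that the process started at $a_i$ follows $\gamma$ and then rings for the first time, at mark $j$. Weights are invariant under reversal, and their total is $k$. The weight of a multiset or sequence of segments is the product of the weights.

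The sums of $\mathrm{wt}(\gamma)z^h$ over the segments from $i$ to $j$ form the matrix
$$M_z=\kappa N^\top(\hat D-zA)^{-1}N.$$
This holds whenever $z>0$ and $\hat D-zA$ is positive definite, since the nonnegative matrix $z\hat D^{-1/2}A\hat D^{-1/2}$ then has spectral radius less than one. The matrix $M=M_1$ is symmetric and stochastic.

*Step 1: covering multisets.* Join a new node $\partial$ to each $a_i$ by an edge of conductance $\kappa$. The excursions from $\partial$ are independent segments with law $\mathrm{wt}/k$.

Apply the commute identity along a tree formed by the edge $\partial a_i$ and at most $r$ edges spanning block $i$. The expected number of excursions needed to cover the block is at most $k\kappa(1/\kappa+r)\le2k$. So $4k$ excursions cover it with probability at least $1/2$.

Form a random multiset $F$ by giving each segment an independent Poisson multiplicity with mean $8\,\mathrm{wt}(\gamma)$. Equivalently, take a Poisson number of excursions with mean $8k$. By Chebyshev's inequality, $|F|\ge4k$ with probability at least $1/2$. Each block is thus covered with probability at least $1/4$. By Harris's inequality, $F$ covers $G$ with probability at least $4^{-k}$.

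Moreover, $\mathbb P(|F|>20k)\le e^{8k}2^{-20k}\le4^{-k}/2$. A given multiset $F$ with $|F|\le20k$ has probability at most $e^{-8k}8^{20k}\mathrm{wt}(F)$. Therefore
$$\sum_{F\text{ covers }G,\ |F|\le20k}\mathrm{wt}(F)\ge8^{-20k}.\tag{2}$$

*Step 2: spanning trees.* Regard the segments as edges of a multigraph on the marks. Let $g$ be the indicator of a nonempty proper set $I$ of marks. Completing the square gives
$$\sum_{i\in I,\,j\notin I}M_{ij}=g^\top g-g^\top Mg=\min_f\Big\{\kappa^{-1}f^\top\mathcal Lf+\sum_i(f(a_i)-g_i)^2\Big\}.$$
For some $i$ we have $g_i\ne g_{i+1}$, and $a_i$ and $a_{i+1}$ are at distance at most $r+1$. By Cauchy–Schwarz along a shortest path between them, the minimum is at least $1/(2+\kappa(r+1))\ge1/\rho$.

Hence, for any spanning forest with $j\ge2$ components, the segments joining different components have total weight at least $j/\rho$. Add such segments one at a time. Each spanning tree arises in $(k-1)!$ orders, so
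$$\sum_{T\text{ spanning tree}}\mathrm{wt}(T)\ge\frac{k!\,\rho^{-(k-1)}}{(k-1)!}\ge\rho^{-k}.\tag{3}$$

*Step 3: joining the segments.* Take $F$ as in (2) and two spanning trees $T_1,T_2$. A tree contains an edge set with any prescribed even set of odd-degree nodes. So there is $J\subseteq T_2$ for which the connected multigraph $F+T_1+J$ has only even degrees.

An Euler circuit from mark $1$ gives a sequence $\Sigma$ of at most $22k$ consecutive segments, some reversed, which covers $G$. We have
$$\mathrm{wt}(F)\,\mathrm{wt}(T_1)\,\mathrm{wt}(T_2)=\mathrm{wt}(\Sigma)\,\mathrm{wt}(T_2\setminus J).$$
The triple $(F,T_1,T_2)$ is determined by $\Sigma$, the set $T_2\setminus J$, and one of six labels for each term of $\Sigma$, recording its origin and whether it was reversed. The total weight of all finite sets of segments is $\prod_\gamma(1+\mathrm{wt}(\gamma))\le e^k$.

Let $p$ be the probability that the first $22k$ segments of the process from $a_1$ cover $G$. The sequences $\Sigma$ with any fixed number of terms have total weight at most $p$. So (2) and (3) yield
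$$8^{-20k}\rho^{-2k}\le22k\cdot6^{22k}e^k\,p.$$
Since $\rho\ge3$, we obtain $p\ge\rho^{-C_0k}$ for an absolute constant $C_0$.

*Step 4: total length.* For any function $f$ on the nodes, Cauchy–Schwarz within each block gives
$$f^\top Df\le2\mu\sum_if(a_i)^2+4\mu r\,f^\top\mathcal Lf\le\frac{4\mu}\kappa\,f^\top(\hat D-A)f.$$
Since $A\preceq D$, it follows that $\hat D-(1+\theta)A\succeq\frac12(\hat D-A)\succ0$. Thus $0\preceq M_{1+\theta}\preceq2M$, and $\|M_{1+\theta}\|\le2$.

The total length $\Lambda$ of the first $22k$ segments therefore satisfies
$$\mathbb E(1+\theta)^\Lambda=e_1^\top M_{1+\theta}^{22k}\mathbf 1\le\sqrt k\,2^{22k}\le2^{23k}.$$
The probability of covering within $\ell$ steps is at least $\rho^{-C_0k}-2^{23k}(1+\theta)^{-\ell}$. The lemma follows with $C_1=C_0+24$. ∎

**Lemma D.2.** *For $\ell\ge2n$, the walk covers $G$ within $\ell$ steps with probability at least $c(1+\eta/\ell)^{-Cn}$.*

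*Proof.* Put $y=\eta/\ell$. Choose a large constant $K_1$, and then a constant $K_2$ that is large in terms of $K_1$.

*Case 1: $\ell\ge K_1\eta$.* Let $q=\lceil K_1ny\rceil\le n$. Cut the list after every $\lceil2\eta/q\rceil$-th entry and at every $\lceil2n/q\rceil$-th move. Then $k\le2q$, and we may take $\mu=4\eta/q$, $r=2n/q$ and $\kappa=1/r$.

We have $\rho\le4$ and $\theta=q^2/(64n\eta)\le1$. Hence $\ell\ln(1+\theta)\ge K_1q/128\ge C_1k\ln\rho$. Lemma D.1 gives probability at least $4^{-2C_1q}\ge ce^{-Cny}$, which suffices because $y\le1$.

*Case 2: $K_2n\le\ell<K_1\eta$.* Cut at every move and after every $\lceil2\eta/n\rceil$-th entry. Then $k\le3n$, and we may take $r=0$, $\mu=4\eta/n$ and $\kappa=32K_2y^2$.

Now $\theta=(K_2n/\ell)y$, so concavity gives $\ell\ln(1+\theta)\ge K_2n\ln(1+y)$. Also $\ln\rho\le\ln(35K_2)+2\ln(1+y)$. Since $y>1/K_1$, Lemma D.1 applies when $K_2$ is large. It gives probability at least $(1+y)^{-Cn}$.

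*Case 3: $\ell<K_2n$.* Fix a spanning tree with degrees $t_v$. It has at least $\prod_v(t_v-1)!\ge\prod_v(t_v/6)^{t_v}$ depth-first tours from the starting node. Each has length $2n-2$ and probability $\prod_vd(v)^{-t_v}$. By the weighted arithmetic–geometric mean inequality, their total probability is at least
$$\Big(\frac{6\eta}{n-1}\Big)^{-(2n-2)}\ge(12K_2y)^{-2n}\ge(1+y)^{-Cn}.\qquad∎$$

### D.3 Separation and Sampling

**Proof of Theorem 4.3.** The upper bound was proved in Section D.1. For the lower bound, let $G\not\cong G'$ with $|G|\ge|G'|$. Consider the event that the visited nodes induce a graph isomorphic to $G$. It is determined by the feature vector, and it is impossible in $G'$. In $G$, it is the covering event. Apply Lemma D.2, whose bound decreases in the numbers of nodes and edges. ∎

**Proof of Theorem 4.4.** For the upper bound, output a largest graph induced by one of the sampled walks. This is correct as soon as one walk covers $G$. Let $\ell=\lceil Kn\eta/\log_2m\rceil$ for a large constant $K$. Then $\ell\ge2n$, and by Lemma D.2 each walk covers $G$ with probability at least $cm^{-1/2}$.

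If $c\sqrt m\ge2$, the failure probability is at most $e^{-2}$. Otherwise $m$ is bounded, and we may assume $\ell\ge6n\eta$. A single walk then covers $G$ with probability at least $2/3$, by Markov's inequality.

For the lower bound, let $\ell_0=\varepsilon n\eta/\log_2m$ for a small constant $\varepsilon$. If $\ell_0<2n$, Theorem 4.2 shows that the required length is at least $n>\ell_0/2$. Otherwise, Theorem 4.3, concavity and $\log_2m\le n$ give
$$\delta(n,\eta,\lfloor\ell_0\rfloor)\le C\Big(1+\frac{\log_2m}{\varepsilon n}\Big)^{-cn}\le C(1+1/\varepsilon)^{-c\log_2m}<\frac1{3m}.$$
So there are two non-isomorphic graphs for which the laws of $m$ samples, at any length up to $\ell_0$, have total variation distance less than $1/3$. No rule identifies both with probability at least $2/3$. ∎
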